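# THE EXACT PARAMETER REGION OF A NESTED ITERATIVE METHOD FOR VARIATIONAL INCLUSIONS, EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and He proposed a viscosity method for a consistent system of $N$ variational inclusions, an equilibrium problem and a sequence of fixed point problems in a Hilbert space. We determine the exact region of step sizes and relaxation weights in which this method converges for all data, including its behavior on the boundary. Under standard conditions on the viscosity term, the equilibrium step and the sequence of fixed point mappings, the iterates converge strongly whenever the steps and weights stay in a compact subset of the region. Every constant choice outside the region fails for a linear problem in the plane. For monotone inclusions with $\alpha_i$-inverse-strongly monotone single-valued parts, nonexpansive mappings and weights in $[a,b]\subset(0,1)$, the step bound $2\alpha_i$ increases to $4\alpha_i/(1+\sqrt b)$, and no larger multiple of $\alpha_i$ works for all $N$. The characterization also covers a class of nonmonotone inclusions and strict pseudocontractions.

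**Key words.** Variational inclusion, Equilibrium problem, $W$-mapping, Step size, Comonotone mapping, Strict pseudocontraction.

**AMS Subject Classifications:** 47H05; 47H09; 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The fixed point set of a mapping $S$ is written $\operatorname{Fix}(S)$. For a bifunction $F:C\times C\to\mathbb R$, the solution set of the equilibrium problem is
$$EP(F)=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\}.$$
For $A_i:H\to H$ and $M_i:H\to2^H$, we write $I(A_i,M_i)$ for the solution set of the variational inclusion $0\in A_ix+M_ix$. Given also mappings $S_n:H\to H$, we look for a point of
$$\Omega=EP(F)\cap\bigcap_{i=1}^N I(A_i,M_i)\cap\bigcap_{n=1}^\infty \operatorname{Fix}(S_n).$$
As in Marino and Xu [15], a contraction $f$, a strongly positive operator $B$ and a small enough $\gamma>0$ select the point $x^*\in\Omega$ with
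$$\langle (B-\gamma f)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega.\tag{1.1}$$

Put $R_{i,\lambda}=(I+\lambda M_i)^{-1}(I-\lambda A_i)$. Dong and He [9] combined these forward-backward mappings into the nested $W$-mapping
$$U_{n,0}=I,\qquad U_{n,i}=t_{n,i}R_{i,\lambda_{i,n}}U_{n,i-1}+(1-t_{n,i})I\quad(1\le i\le N),\qquad W_n=U_{n,N}.\tag{1.2}$$
With $T_r$ the resolvent of $F$, their method is the case $\beta_n\equiv\beta$ of
$$u_n=T_{r_n}x_n,\qquad x_{n+1}=\epsilon_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\epsilon_nB)S_nW_nu_n.\tag{1.3}$$
Their Theorem 3.1 asserts that $x_n\to x^*$ when $A_i$ is $\alpha_i$-inverse-strongly monotone, $M_i$ is maximal monotone and $S_n$ is nonexpansive. Besides conditions on $\epsilon_n$ and $r_n$, it assumes that the parameters and the mappings $S_n$ vary slowly, and that
$$0<\lambda_{i,n}\le2\alpha_i,\qquad 0<a\le t_{n,i}\le b<1.\tag{1.4}$$

Slow variation is now known to be unnecessary in theorems of this kind. This is shown by the viscosity theorem of Aoyama and Kohsaka [2] and, for a related method with countable $W$-mappings, by the recent work of Sulaver [18]. The latter keeps the weights in $(0,1)$ and the steps below twice the constants of inverse strong monotonicity.

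For a single inclusion, larger parameters are known to be possible. The relaxed forward-backward mapping is averaged when $\lambda<4\alpha$ and $0<t<2-\lambda/(2\alpha)$; see Latafat and Patrinos [13], Giselsson [10], and Bartz, Dao and Phan [3]. The underlying composition rule goes back to Ogura and Yamada [16] (see also [8]) and was extended beyond nonexpansive mappings in [3, 6, 11]. Huang, Ryu and Yin [12] proved that it is tight for two averaged mappings. These rules are the closest earlier work, and they yield sufficient conditions for (1.3) in the form of strict inequalities. To our knowledge, the exact set of parameters for which (1.3) converges has not been determined.

In this paper we determine that set. In the setting of [9] it is governed by the recursion
$$\sigma_i=\frac{\lambda_i}{2\alpha_i},\qquad\theta_0=0,\qquad \theta_i=t_i\,\frac{1-\sigma_i\theta_{i-1}}{2-\sigma_i-\theta_{i-1}}.$$
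If no step equals $2\alpha_i$, then constant parameters give convergence for all admissible data if and only if all denominators are positive and $\theta_N\le1$. The case $\theta_N=1$ is included, although $W_n$ then need not be averaged. Definition 2.4 gives the complete condition, which also handles steps equal to $2\alpha_i$, comonotone $M_i$ and strictly pseudocontractive $S_n$. Theorem 3.1 proves sufficiency, also for varying parameters, and Theorem 3.2 proves necessity. Corollary 3.3 gives the optimal replacement for (1.4) that is independent of $N$.

## 2. Preliminaries

A mapping $A:H\to H$ is *$\alpha$-inverse-strongly monotone*, $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. A mapping $S:H\to H$ is a *$\kappa$-strict pseudocontraction*, $0\le\kappa<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in H.$$
For $\rho\in\mathbb R$, a mapping $M:H\to2^H$ is *maximal $\rho$-comonotone* [5] if $M^{-1}-\rho I$ is maximal monotone. In particular,
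$$\langle x-y,\xi-\eta\rangle\ge\rho\|\xi-\eta\|^2\quad\text{for }\xi\in Mx,\ \eta\in My.$$
The cases $\kappa=0$ and $\rho=0$ are nonexpansiveness and maximal monotonicity. For $\rho<0$ the mapping $M$ need not be monotone.

If $\lambda>\max\{0,-\rho\}$, Minty's theorem shows that $x\in(M^{-1}-\rho I)\xi+(\rho+\lambda)\xi$ has a unique solution $\xi$. Hence $(I+\lambda M)^{-1}x=x-\lambda\xi$ is single-valued and defined on $H$. For Minty's theorem and other standard facts we refer to [4].

**Lemma 2.1.** ([7]) *Suppose that, for all $x,y,z\in C$,*

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ *is convex and lower semicontinuous.*

*For $r>0$ and $x\in H$ there is a unique $u=T_rx\in C$ such that $F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and $\operatorname{Fix}(T_r)=EP(F)$.*

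For $\nu\in\mathbb R$ and $x,y\in H$ define
$$E_\nu(x,y)=\|x\|^2-\|y\|^2-\nu\|x-y\|^2=2\langle x,x-y\rangle-(1+\nu)\|x-y\|^2.\tag{2.1}$$
When $\nu_1+\nu_2>0$, write $\nu_1\square\nu_2=\nu_1\nu_2/(\nu_1+\nu_2)$. Parts (i) and (ii) below are the identities behind the relaxation and composition rules of [3, 6, 8, 16]. Part (iii) describes the equality case, which we need on the boundary of the parameter region. For two averaged mappings it can be compared with the planar picture in [12].

**Lemma 2.2.** *Let $x,y,z\in H$.*

(i) *If $t>0$ and $1+\nu'=(1+\nu)/t$, then $E_{\nu'}(x,x+t(y-x))=tE_\nu(x,y)$.*

(ii) *If $\nu_1+\nu_2>0$, then*
$$E_{\nu_1\square\nu_2}(x,z)=E_{\nu_1}(x,y)+E_{\nu_2}(y,z)+\frac{\|\nu_1(x-y)-\nu_2(y-z)\|^2}{\nu_1+\nu_2}.\tag{2.2}$$

(iii) *Let $\nu_1+\nu_2>0$ and $\nu_1\nu_2\ne0$. If $E_{\nu_1}(x,y)\ge0$, $E_{\nu_2}(y,z)\ge0$ and $E_{\nu_1\square\nu_2}(x,z)=0$, then $x=y=z$.*

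(iv) *For all real $\nu_1,\nu_2$, $\ E_{\nu_1}(x,y)+E_{\nu_2}(y,x)=-(\nu_1+\nu_2)\|x-y\|^2$.*

*Proof.* Parts (i), (ii) and (iv) follow by expanding (2.1). In (iii), all three terms on the right of (2.2) vanish. Put $h=\nu_1(x-y)=\nu_2(y-z)$. Then
$$0=\nu_1E_{\nu_1}(x,y)=\langle h,x+y-h\rangle,\qquad0=\nu_2E_{\nu_2}(y,z)=\langle h,y+z-h\rangle.$$
Subtraction gives $0=\langle h,x-z\rangle=(\nu_1^{-1}+\nu_2^{-1})\|h\|^2$. The coefficient is nonzero, so $h=0$. □

We say that $T:H\to H$ *has index $\nu$* if $E_\nu(x-y,Tx-Ty)\ge0$ for all $x,y$. If $\nu>-1$, then $I+(1+\nu)(T-I)$ is nonexpansive by Lemma 2.2(i). Consequently $T$ is Lipschitz, $\operatorname{Fix}(T)$ is closed and convex, and the *demiclosedness principle* holds: $\xi_k\rightharpoonup\xi$ and $\xi_k-T\xi_k\to0$ imply $T\xi=\xi$. The mapping $T_r$ has index $1$, and a $\kappa$-strict pseudocontraction has index $-\kappa$.

From now on we fix $N\ge1$, $\kappa\in[0,1)$, and numbers $\alpha_i>0$ and $\rho_i>-\alpha_i$ for $1\le i\le N$. The parameter space is
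$$\Pi=\{\pi=(\lambda_1,\dots,\lambda_N,t_1,\dots,t_N,\beta):\ \lambda_i>\max\{0,-\rho_i\},\ t_i>0,\ 0<\beta<1\}.$$
For $\pi\in\Pi$ put
$$\varphi_i=\frac{2\alpha_i}{\lambda_i}-1,\qquad\psi_i=1+\frac{2\rho_i}{\lambda_i},\qquad\sigma_i=1-\frac{(2\alpha_i-\lambda_i)(\lambda_i+2\rho_i)}{2\lambda_i(\alpha_i+\rho_i)}.\tag{2.3}$$
Then $\varphi_i,\psi_i>-1$, $\varphi_i+\psi_i>0$ and $\varphi_i\square\psi_i=1-\sigma_i$. If $\rho_i=0$, then $\sigma_i=\lambda_i/(2\alpha_i)$.

**Lemma 2.3.** *Let $A_i$ be $\alpha_i$-inverse-strongly monotone and $M_i$ maximal $\rho_i$-comonotone. Then $I-\lambda_iA_i$, $(I+\lambda_iM_i)^{-1}$ and $R_{i,\lambda_i}$ have indices $\varphi_i$, $\psi_i$ and $1-\sigma_i$, respectively, and $\operatorname{Fix}(R_{i,\lambda_i})=I(A_i,M_i)$. Moreover, for $\lambda,\lambda'>\max\{0,-\rho_i\}$ and $x\in H$,*
$$R_{i,\lambda'}x=(I+\lambda M_i)^{-1}\Big(x-\lambda A_ix+\Big(\frac{\lambda}{\lambda'}-1\Big)(x-R_{i,\lambda'}x)\Big).\tag{2.4}$$

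*Proof.* For $d,h\in H$, (2.1) gives
$$E_{\varphi_i}(d,d-\lambda_ih)=2\lambda_i\big(\langle d,h\rangle-\alpha_i\|h\|^2\big),\qquad E_{\psi_i}(d+\lambda_ih,d)=2\lambda_i\big(\langle d,h\rangle-\rho_i\|h\|^2\big).\tag{2.5}$$
This proves the first two index statements, and (2.2) gives the third. The remaining claims hold because $w=R_{i,\lambda'}x$ is equivalent to $(x-w)/\lambda'-A_ix\in M_iw$. □

Define
$$\omega(\sigma,\theta)=\frac{1-\sigma\theta}{2-\sigma-\theta}\quad(\theta\ge0,\ \sigma+\theta<2),\qquad\omega(1,1)=1.$$
This function is positive, because $\theta>0$ and $\sigma+\theta<2$ give $\sigma\theta<\theta(2-\theta)\le1$. It equals $1$ whenever $\sigma=1$ or $\theta=1$.

**Definition 2.4.** For $\pi\in\Pi$, let $\theta_0=0$ and $\theta_i=t_i\,\omega(\sigma_i,\theta_{i-1})$, as long as this is defined. Put $\sigma_{N+1}=1+\kappa$. The region $\mathcal R$ consists of all $\pi\in\Pi$ such that:

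- (P1) for each $i=1,\dots,N$, either $\sigma_i+\theta_{i-1}<2$ or $\sigma_i=\theta_{i-1}=1$;
- (P2) $\beta>\kappa$ and $(1-\theta_N)(\beta-\kappa)\ge\kappa\beta$;
- (P3) there are no $1\le k<l\le N+1$ with $\sigma_k=\sigma_l=1$ and $t_k=\dots=t_{l-1}=1$.

For $\kappa=0$, (P2) reads $\theta_N\le1$. Condition (P3) is automatic if no weight equals $1$.

For $i\ge1$ we write $\nu_i=1/\theta_i-1$. Direct computation shows that, for $i\ge2$,
$$\nu_{i-1}+(1-\sigma_i)=\frac{1-\sigma_i\theta_{i-1}}{\theta_{i-1}},\qquad1+\big(\nu_{i-1}\square(1-\sigma_i)\big)=\frac{2-\sigma_i-\theta_{i-1}}{1-\sigma_i\theta_{i-1}},\tag{2.6}$$
where the second formula requires $\sigma_i\theta_{i-1}<1$.

The next definition describes one step of (1.3) without the viscosity term, with the origin placed at a point of $\Omega$.

**Definition 2.5.** A *$\pi$-configuration* is a family of vectors $x,u,y_1,w_1,\dots,y_N,w_N,z$ in a Hilbert space such that, with $v_0=u$ and $v_i=u+t_i(w_i-u)$,
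$$E_1(x,u)\ge0,\quad E_{\varphi_i}(v_{i-1},y_i)\ge0,\quad E_{\psi_i}(y_i,w_i)\ge0\ \ (1\le i\le N),\quad E_{-\kappa}(v_N,z)\ge0.\tag{2.7}$$
Its *output* and *residual* are
$$x^+=\beta x+(1-\beta)z,\qquad\Delta=\|x-u\|+\sum_{i=1}^N\|x-w_i\|+\|x-z\|.$$

**Lemma 2.6.** *If $\pi\in\mathcal R$, then every $\pi$-configuration satisfies $\|x^+\|\le\|x\|$, and equality implies $\Delta=0$.*

*Proof.* Put $c_i=E_{1-\sigma_i}(v_{i-1},w_i)$ and $e_i=E_{\nu_i}(u,v_i)$. Since $\sigma_i\neq1$ means $\varphi_i\psi_i\ne0$, Lemma 2.2(ii) and (iii) give
$$c_i\ge0,\qquad\text{and}\qquad c_i=0,\ \sigma_i\ne1\ \Longrightarrow\ w_i=v_{i-1}.\tag{2.8}$$
Call the level $i$ *reflective* if there is $k\le i$ with $\sigma_k=1$ and $t_k=\dots=t_i=1$. By (P3), level $i$ is not reflective when $\sigma_{i+1}=1$. We prove the following by induction on $i=1,\dots,N$:

(a) $e_i\ge0$;

(b) if $v_i=u$, then $w_1=\dots=w_i=u$;

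(c) if $\theta_i=1$ and $e_i=0$, then $v_i=u$ or level $i$ is reflective.

For $i=1$ we have $\theta_1=t_1/(2-\sigma_1)$, so $e_1=t_1c_1$ by Lemma 2.2(i). This gives (a), and (b) is clear. In (c), either $\sigma_1\ne1$ and (2.8) gives $v_1=u$, or $\sigma_1=1$ and $t_1=\theta_1=1$.

Let $i\ge2$. If $\sigma_i+\theta_{i-1}<2$, then Lemma 2.2(i), (ii) and (2.6) give
$$\frac{e_i}{t_i}=e_{i-1}+c_i+\frac{\|\nu_{i-1}(u-v_{i-1})-(1-\sigma_i)(v_{i-1}-w_i)\|^2}{\nu_{i-1}+1-\sigma_i},\tag{2.9}$$
with a positive denominator. If $\sigma_i=\theta_{i-1}=1$, then $e_i/t_i=E_0(u,w_i)=e_{i-1}+c_i$. This proves (a).

For (b), let $v_i=u$, so that $w_i=u$. By Lemma 2.2(iv),
$$0\le e_{i-1}+c_i=-(\nu_{i-1}+1-\sigma_i)\|u-v_{i-1}\|^2.$$
If $\sigma_i+\theta_{i-1}<2$, this forces $v_{i-1}=u$. If $\sigma_i=\theta_{i-1}=1$, it forces $e_{i-1}=0$. Level $i-1$ is then not reflective, so (c) for $i-1$ again gives $v_{i-1}=u$. Now apply (b) for $i-1$.

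For (c), let $\theta_i=1$ and $e_i=0$. If $\sigma_i=1$, then $t_i=\theta_i=1$ and level $i$ is reflective. If $\sigma_i\ne1$, then (2.9) and (2.8) give
$$e_{i-1}=0,\qquad w_i=v_{i-1},\qquad\nu_{i-1}(u-v_{i-1})=0.$$
If $v_{i-1}=u$, then $v_i=u$. Otherwise $\theta_{i-1}=1$, so $t_i=\theta_i=1$, and level $i-1$ is reflective by (c) for $i-1$. Hence level $i$ is reflective. The induction is complete.

By Lemma 2.2(i),
$$\|x\|^2-\|x^+\|^2=(1-\beta)E_{-\beta}(x,z).$$

Suppose first that $\kappa=0$. Then $\nu_N\ge0$ by (P2), and
$$E_{-\beta}(x,z)=E_1(x,u)+\|x-u\|^2+e_N+\nu_N\|u-v_N\|^2+E_0(v_N,z)+\beta\|x-z\|^2$$
is a sum of nonnegative terms. If it vanishes, then $x=u=z$. Also $v_N=u$: this is immediate if $\nu_N>0$, and for $\nu_N=0$ it follows from (c), since $\sigma_{N+1}=1$. By (b), $\Delta=0$.

Suppose now that $\kappa>0$, and put $\mu=1\square\nu_N=1-\theta_N$. By (2.2), $E_\mu(x,v_N)\ge0$. Condition (P2) gives $\mu>\kappa$ and
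$$\mu\square(-\kappa)=-\frac{\kappa\mu}{\mu-\kappa}\ge-\beta.$$
Hence $E_{-\beta}(x,z)\ge E_{\mu\square(-\kappa)}(x,z)\ge0$. If $E_{-\beta}(x,z)=0$, Lemma 2.2(iii) gives $x=v_N=z$. Then Lemma 2.2(iv) yields
$$0\le E_1(x,u)+e_N=-(1+\nu_N)\|x-u\|^2.$$
So $u=x=v_N$, and $\Delta=0$ by (b). □

**Lemma 2.7.** *Let $\mathcal K\subset\mathcal R$ be compact.*

(i) *There is $K_0$ such that, for every $\pi\in\mathcal K$ and every $\pi$-configuration, $\Delta$ and the norms of all vectors in (2.7) are at most $K_0\|x\|$.*

(ii) *Along any sequence of such configurations with $x\neq0$ and $\|x^+\|/\|x\|\to1$, we have $\Delta/\|x\|\to0$.*

*Proof.* If $\nu>-1$ and $E_\nu(\xi,\eta)\ge0$, then $\|\xi-\eta\|\le2\|\xi\|/(1+\nu)$ by (2.1). On $\mathcal K$ the indices in (2.7) stay away from $-1$ and the weights are bounded. Applying the estimate successively proves (i).

Suppose (ii) fails. By homogeneity there is a sequence of configurations with $\|x\|=1$, $\|x^+\|\to1$ and $\Delta\ge\delta>0$. Each spans a space of dimension at most $2N+3$, so a linear isometry moves it into $\mathbb R^{2N+3}$. By (i), along a subsequence all the vectors converge and the parameters tend to some $\pi\in\mathcal K$. The inequalities (2.7) pass to the limit. We obtain a $\pi$-configuration with $\|x^+\|=\|x\|$ and $\Delta\ge\delta$, contrary to Lemma 2.6. □

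## 3. Main results

**Theorem 3.1.** *Let $F$ satisfy* (A1)–(A4). *For $1\le i\le N$, let $A_i$ be $\alpha_i$-inverse-strongly monotone and $M_i$ maximal $\rho_i$-comonotone, with $\rho_i>-\alpha_i$. Let each $S_n$ be a $\kappa$-strict pseudocontraction, and suppose that $\Omega\ne\emptyset$. Let $f:H\to H$ be a contraction with constant $\alpha\in(0,1)$, let $B$ be a bounded linear operator with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, and let $0<\gamma<\bar\gamma/\alpha$. Let $\epsilon_n\in(0,1)$ and $r_n>0$, and assume*

- (B1) $\lim_n\epsilon_n=0$;
- (B2) $\sum_n\epsilon_n=\infty$;
- (C1) $\liminf_nr_n>0$;
- (Z) *if $n_1<n_2<\cdots$, $\xi_k\rightharpoonup\xi$ and $\xi_k-S_{n_k}\xi_k\to0$, then $\xi\in\bigcap_n\operatorname{Fix}(S_n)$;*
- (R) *the points $\pi_n=(\lambda_{1,n},\dots,\lambda_{N,n},t_{n,1},\dots,t_{n,N},\beta_n)$ lie in a compact set $\mathcal K\subset\mathcal R$.*

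*Then, for every $x_1\in H$, the sequences $\{x_n\}$, $\{u_n\}$ and $\{W_nu_n\}$ given by* (1.3) *converge strongly to the unique solution $x^*$ of* (1.1).

Condition (Z) is the subsequence form of the condition of that name in [1]. By demiclosedness, it holds if $S_n\equiv S$. It also holds under the hypotheses of [9], where $S_n\to S$ uniformly on bounded sets and $\operatorname{Fix}(S)=\bigcap_n\operatorname{Fix}(S_n)$. Step 3 below follows the idea of Maingé [14] of examining the indices at which the error fails to decrease.

*Proof.* By (P1), $\sigma_i<2$ on $\mathcal R$. So $\Omega$ is an intersection of fixed point sets of mappings with index greater than $-1$, and is closed and convex. The mapping $G=B-\gamma f$ is Lipschitz and strongly monotone with constant $m=\bar\gamma-\gamma\alpha>0$. Hence (1.1) has a unique solution $x^*$. Put
$$d_n=\|x_n-x^*\|,\qquad z_n=S_nW_nu_n,\qquad q_n=\beta_nx_n+(1-\beta_n)z_n,\qquad g_n=Gx_n+B(z_n-x_n).$$
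Then (1.3) reads $x_{n+1}=q_n-\epsilon_ng_n$. Put also
$$\Delta_n=\|x_n-u_n\|+\sum_{i=1}^N\|x_n-R_{i,\lambda_{i,n}}U_{n,i-1}u_n\|+\|x_n-z_n\|.$$

**Step 1.** There is a constant $K$ such that, for all $n$,
$$\|q_n-x^*\|\le d_n,\qquad\|g_n\|\le K(1+d_n).\tag{3.1}$$

By Lemmas 2.1 and 2.3, the vectors
$$x=x_n-x^*,\qquad u=u_n-x^*,\qquad z=z_n-x^*,$$
$$y_i=(I-\lambda_{i,n}A_i)U_{n,i-1}u_n-(I-\lambda_{i,n}A_i)x^*,\qquad w_i=R_{i,\lambda_{i,n}}U_{n,i-1}u_n-x^*$$
form a $\pi_n$-configuration, with $v_i=U_{n,i}u_n-x^*$. Its output is $q_n-x^*$ and its residual is $\Delta_n$. Lemma 2.6 gives the first inequality. The second follows from $\Delta_n\le K_0d_n$ and the Lipschitz continuity of $G$.

**Step 2.** If $x_n\rightharpoonup\bar x$ and $\Delta_n\to0$ along a subsequence, then $\bar x\in\Omega$.

All limits in this step are taken along the subsequence. We may assume that $\pi_n\to\pi\in\mathcal K$. The points $u_n$, $U_{n,i}u_n$ and $z_n$ all lie within $O(\Delta_n)$ of $x_n$.

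The definition of the resolvent gives $u_n=T_1(u_n+(x_n-u_n)/r_n)$. Thus $\|u_n-T_1u_n\|\le\Delta_n/r_n\to0$, and $\bar x\in EP(F)$ by demiclosedness.

Fix $i$ and put $\xi_n=U_{n,i-1}u_n$. Then $\xi_n-R_{i,\lambda_{i,n}}\xi_n\to0$. Since $(I+\lambda_iM_i)^{-1}$ is Lipschitz, (2.4) gives $\xi_n-R_{i,\lambda_i}\xi_n\to0$. Demiclosedness yields $\bar x\in I(A_i,M_i)$.

Finally, $W_nu_n\rightharpoonup\bar x$ and $W_nu_n-S_nW_nu_n\to0$. By (Z), $\bar x\in\bigcap_n\operatorname{Fix}(S_n)$.

**Step 3.** For every $\eta>0$ there is $n_0$ such that
$$n\ge n_0,\ d_n\ge\eta\quad\Longrightarrow\quad d_{n+1}^2\le(1-m\epsilon_n)d_n^2.\tag{3.2}$$

Suppose instead that $d_n\ge\eta$ and $d_{n+1}^2>(1-m\epsilon_n)d_n^2$ along a subsequence, to which we restrict attention. By (3.1), $\|g_n\|=O(d_n)$. Since
$$d_{n+1}-\epsilon_n\|g_n\|\le\|q_n-x^*\|\le d_n,$$
we have $\|q_n-x^*\|/d_n\to1$. Lemma 2.7(ii) gives $\Delta_n=o(d_n)$. Therefore
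$$\begin{aligned}\langle g_n,q_n-x^*\rangle&=\langle Gx_n,x_n-x^*\rangle+\langle B(z_n-x_n),x_n-x^*\rangle+\langle g_n,q_n-x_n\rangle\\&\ge md_n^2+\langle Gx^*,x_n-x^*\rangle-o(d_n^2).\end{aligned}$$
Expanding $d_{n+1}^2=\|q_n-x^*-\epsilon_ng_n\|^2$, we obtain
$$(1-m\epsilon_n)d_n^2<(1-2m\epsilon_n)d_n^2-2\epsilon_n\langle Gx^*,x_n-x^*\rangle+o(\epsilon_nd_n^2).$$
So, far enough along the subsequence,
$$\langle Gx^*,x_n-x^*\rangle\le-\frac m4d_n^2\le-\frac m4\eta^2.\tag{3.3}$$
The first inequality implies $d_n\le4\|Gx^*\|/m$. Hence the subsequence is bounded and $\Delta_n\to0$ along it. By Step 2 it has a weak cluster point $\bar x\in\Omega$. Then (3.3) gives $\langle Gx^*,\bar x-x^*\rangle<0$, which contradicts (1.1).

**Step 4.** The three sequences converge strongly to $x^*$.

Fix $\eta>0$, and enlarge $n_0$ so that $m\epsilon_n<1$ and $K(1+\eta)\epsilon_n\le\eta$ for $n\ge n_0$. By (3.2) and (B2), $d_{n_1}<\eta$ for some $n_1\ge n_0$. Let $n\ge n_1$. If $d_n<\eta$, then $d_{n+1}\le2\eta$ by (3.1). If $d_n\ge\eta$, then $d_{n+1}\le d_n$ by (3.2). By induction, $d_n\le2\eta$ for all $n\ge n_1$.

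Thus $d_n\to0$. By Lemma 2.7(i), $\|u_n-x^*\|$ and $\|W_nu_n-x^*\|$ are at most $K_0d_n$, which completes the proof. □

We next show that no point of $\Pi$ can be added to $\mathcal R$. Testing classes of operators on multiplications by complex numbers is an idea from the theory of scaled relative graphs [12, 17].

**Theorem 3.2.** *Let $\pi\in\Pi\setminus\mathcal R$, and let $\{\epsilon_n\}\subset(0,1)$ be any sequence satisfying* (B1) *and* (B2). *Take $H=C=\mathbb R^2$, $\pi_n\equiv\pi$, $r_n\equiv1$, $B=I$ and $\gamma=1$. There are linear mappings $A_i$, $M_i$ and $S_n\equiv S$, a bifunction $F$ with linear resolvent, a constant mapping $f$ and a point $x_1$ such that all hypotheses of Theorem 3.1 other than* (R) *hold, but $\{x_n\}$ does not converge to a point of $\Omega$. If* (P1) *or* (P2) *fails, one can arrange that $\|x_n\|\to\infty$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathbf i$.

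**Step 1.** A family of test problems.

For real $c$ and $s$, put $h_c(s)=-\mathbf is/(1-\mathbf ics)$. Then $h_c(0)=0$, $h_c'(0)=-\mathbf i$ and $\operatorname{Re}h_c(s)=c|h_c(s)|^2$. We use the data
$$A_ix=h_{\alpha_i}(s)x,\qquad M_ix=h_{\rho_i}(s)x,\qquad Sx=x-h_{(1-\kappa)/2}(s)x,\qquad F(x,y)=\langle h_0(s)x,y-x\rangle,$$
where each object has its own value of $s$. These data belong to the required classes. In particular, $M_i^{-1}-\rho_iI$ is multiplication by $\mathbf i/s$ if $s\ne0$, and the normal cone mapping of $\{0\}$ if $s=0$. We always have $0\in\Omega$.

Every part of the scheme is now multiplication by a complex number. Say that a part *attains* $\nu$ if its data can be chosen in this family, depending on one small real variable $s$, so that its multiplier is a smooth curve $\zeta$ with
$$\zeta(0)=1,\qquad\zeta'(0)=\mathbf i,\qquad|\zeta(s)|^2=1-\nu s^2+o(s^2).$$
By (2.1) and (2.5), the multipliers of $I-\lambda_iA_i$, $(I+\lambda_iM_i)^{-1}$, $T_1$ and $S$ satisfy $E_\nu(1,\zeta)=0$ with $\nu=\varphi_i,\psi_i,1,-\kappa$, respectively. After rescaling $s$, these four parts attain those values.

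**Step 2.** Composition and relaxation.

Suppose two parts with disjoint sets of data attain $\nu'$ and $\nu''$, through curves $\zeta_1$ and $\zeta_2$. For every real $\tau$, the curve $\zeta_1(\tau s)\zeta_2((1-\tau)s)$ shows that their composition attains
$$\nu'\tau^2+\nu''(1-\tau)^2.\tag{3.4}$$
If $\nu'+\nu''>0$, the minimum of (3.4) is $\nu'\square\nu''$. If $\nu'=\nu''=0$, its value is $0$. In every other case it is unbounded below.

If a part $T$ attains $\nu$ through $\zeta$, and $t>0$, then $(1-t)I+tT$ attains $(1+\nu)/t-1$ through $1-t+t\zeta(s/t)$. This follows from
$$|1-t+t\zeta|^2=1-t+t|\zeta|^2-t(1-t)|1-\zeta|^2.$$

Thus $R_{i,\lambda_i}$ attains $1-\sigma_i$. Write $U_i$ and $W$ for the mappings (1.2) with constant parameters. By (2.6) and induction, $U_i$ attains $\nu_i$ whenever (P1) holds up to level $i$.

**Step 3.** If (P1) or (P2) fails, then $SWT_1$ attains a value less than $-\beta$.

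Suppose (P1) first fails at level $i$. We claim that $R_{i,\lambda_i}U_{i-1}$ attains a value at most $-1$.

- If $i=1$, then $1-\sigma_1\le-1$.
- If $i\ge2$ and $\sigma_i\theta_{i-1}<1$, the claim follows from (2.6), because $\sigma_i+\theta_{i-1}\ge2$.
- If $i\ge2$ and $\sigma_i\theta_{i-1}\ge1$, then $\nu_{i-1}$ and $1-\sigma_i$ have nonpositive sum and are not both zero. So (3.4) is unbounded below.

Take $A_j=M_j=0$ for $j>i$, $F=0$ and $S=I$. Relaxation preserves the inequality $1+\nu\le0$, so $SWT_1=W$ attains a value at most $-1<-\beta$.

Now suppose that (P1) holds and (P2) fails. Then $WT_1$ attains $\mu=1\square\nu_N=1-\theta_N$, and $SWT_1$ attains $\mu\tau^2-\kappa(1-\tau)^2$ for every $\tau$. If $\kappa=0$, then $\mu<0$ and this expression is unbounded below. It is also unbounded below if $\kappa>0$ and $\mu\le\kappa$. If $\mu>\kappa>0$, its minimum is $-\kappa\mu/(\mu-\kappa)$. Were this at least $-\beta$, we would have $\mu(\beta-\kappa)\ge\kappa\beta>0$, which is (P2).

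**Step 4.** Divergence when (P1) or (P2) fails.

By Steps 2 and 3, $\beta I+(1-\beta)SWT_1$ attains a negative value. For small $s\ne0$, the multiplier $w$ of $SWT_1$ is therefore not real and satisfies $|\beta+(1-\beta)w|>1$. With $f\equiv0$ and $x_1=1$,
$$x_{n+1}=\big(\beta+(1-\beta-\epsilon_n)w\big)x_n.$$
No factor vanishes, because $w\notin\mathbb R$ and $\beta>0$. The moduli of the factors tend to a limit greater than $1$, so $|x_n|\to\infty$.

**Step 5.** Failure of (P3).

Let $k<l$ be as in (P3). If $i\le N$ and $\sigma_i=1$, then $\lambda_i=2\alpha_i$ or $\lambda_i=-2\rho_i$. We obtain $R_{i,\lambda_i}=-I$ by taking $(A_i,M_i)=(I/\alpha_i,0)$ in the first case and $(0,I/\rho_i)$ in the second.

Make this choice for $i=k$. If $l\le N$, make it also for $i=l$ and take $S=I$. If $l=N+1$, take $S=-I$. Let $F$ and all other $A_j,M_j$ be zero. Since $t_k=\dots=t_{l-1}=1$, we have $U_k=\dots=U_{l-1}=-I$, and hence $SWT_1=I$. On the other hand, $\Omega=\{0\}$. For $f\equiv1$ and $x_1=1$, (1.3) gives $x_n=1$ for all $n$. □

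Theorems 3.1 and 3.2 show that a compact set $\mathcal K\subset\Pi$ guarantees convergence for all data and all parameter sequences in $\mathcal K$ if and only if $\mathcal K\subset\mathcal R$. We now return to the operator classes of [9].

**Corollary 3.3.** *Let $\kappa=0$ and $\rho_1=\dots=\rho_N=0$. Let $0<a\le b<1$ and $c>0$, and let $\{\beta_n\}$ lie in a compact subset of $(0,1)$. Then Theorem 3.1 holds with* (R) *replaced by*
$$a\le t_{n,i}\le b,\qquad c\le\lambda_{i,n}\le\frac{4\alpha_i}{1+\sqrt b}.\tag{3.5}$$
*The constant is optimal: if $L>4/(1+\sqrt b)$, then for all sufficiently large $N$ the constant parameters $t_i=b$, $\lambda_i=L\alpha_i$, $\beta\in(0,1)$ give $\|x_n\|\to\infty$ for some data.*

*Proof.* Put $s=\sqrt b$ and $\bar\sigma=2/(1+s)$. Then $\bar\sigma+s<2$ and $\omega(\bar\sigma,s)=1/s$. On the set $\sigma+\theta<2$ the function $\omega$ is nondecreasing in each variable, since
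$$\frac{\partial\omega}{\partial\theta}=\frac{(1-\sigma)^2}{(2-\sigma-\theta)^2},\qquad\frac{\partial\omega}{\partial\sigma}=\frac{(1-\theta)^2}{(2-\sigma-\theta)^2}.$$
Under (3.5), $\sigma_i\le\bar\sigma$. If $\theta_{i-1}\le s$, it follows that $\sigma_i+\theta_{i-1}<2$ and $\theta_i\le b/s=s$. By induction, (P1) and (P2) hold. Condition (P3) holds because $t_i<1$. So the parameters lie in a compact box contained in $\mathcal R$.

For optimality, put $\sigma=L/2>\bar\sigma>1$, and suppose that the recursion $\theta_i=b\,\omega(\sigma,\theta_{i-1})$ satisfies (P1) at every level $i\ge1$. By monotonicity, $\{\theta_i\}$ is nondecreasing and has a limit $\theta\in(0,2-\sigma]$. This limit satisfies $\theta(2-\sigma-\theta)=b(1-\sigma\theta)$, so
$$2-\sigma(1-b)=\theta+\frac b\theta\ge2\sqrt b.$$
This means $\sigma\le\bar\sigma$, a contradiction. Thus (P1) fails for all large $N$, and Theorem 3.2 applies. □

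**Corollary 3.4.** *Given steps $\lambda_i>\max\{0,-\rho_i\}$, there exist $t_1,\dots,t_N,\beta$ with $\pi\in\mathcal R$ if and only if $\kappa<1/2$ and $\sigma_i<2$ for $1\le i\le N$. When $\rho_i=0$, the condition on the $i$-th step is $\lambda_i<4\alpha_i$.*

*Proof.* Condition (P1) implies $\sigma_i<2$. Since $\theta_N>0$, (P2) implies $\beta>\kappa/(1-\kappa)$, and hence $\kappa<1/2$. Conversely, choose $\beta\in(\kappa/(1-\kappa),1)$. Then choose $t_1,\dots,t_N\in(0,1)$ successively, so small that $\theta_i<2-\sigma_{i+1}$ for $i<N$ and $\theta_N\le1-\kappa\beta/(\beta-\kappa)$. □

**Remark 3.5.** Let $\kappa=0$ and all $\rho_i=0$. For $N=1$, the region is $0<t\le2-\lambda/(2\alpha_1)$ with the single pair $(\lambda,t)=(2\alpha_1,1)$ removed. For $t_i=1/2$ and $\lambda_i=L\alpha_i$, the exact condition is $L\le3$ if $N=1$ and $L\le5/2$ if $N=2$. The bound that serves all $N$ is $L\le8-4\sqrt2\approx2.343$.

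At points of $\mathcal R$ with $\theta_N=1$, the mapping $W$ attains $0$ in the sense of the proof of Theorem 3.2. An orthogonal sum of the corresponding planar examples, with $s\to0$, gives data on $\ell^2$ for which $W$ has no positive index, that is, $W$ is not averaged. Theorem 3.1 still applies to these data.

**Remark 3.6.** For $\kappa=0$ and all $\rho_i=0$, the region does not grow if the inclusions are required to come from convex minimization problems. The example for (P3) is already of this type.

If (P1) or (P2) fails, then $W$ attains a negative value, so $q=|W1|>1$ for small $s\ne0$. Follow the evaluation of $W$ at the point $1$. Each forward step acts on a vector $v$ with $\langle A_iv,v\rangle=\alpha_i|A_iv|^2$. Hence $A_iv=P_iv/\alpha_i$ for the orthogonal projection $P_i$ onto some line through $0$. Each backward step sends a vector $y$ to a vector $w$ with $\langle w,y-w\rangle=0$, so $w$ is the projection of $y$ onto some line $\ell_i$ through $0$.

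Replace $A_i$ by $P_i/\alpha_i$ and $M_i$ by the normal cone mapping of $\ell_i$. The $i$-th inclusion now expresses the minimization of a convex quadratic over $\ell_i$. The new $W$ is linear, and $W1$ is unchanged. Take $F=0$, $f\equiv0$, $x_1=1$, and let $S$ be the rotation with $SW1=q$. Then $x_{n+1}=(\beta+(1-\beta-\epsilon_n)q)x_n$. As $s$ varies, $q$ fills an interval, so we may choose it with no factor equal to zero. Then $|x_n|\to\infty$.

**Remark 3.7.** Corollary 3.3 contains [9, Theorem 3.1] under three conditions that are used in its proof but not listed in its statement: $\Omega\ne\emptyset$, $0<\beta<1$ and $\inf_n\lambda_{i,n}>0$. The last cannot simply be dropped. Take $H=C=\mathbb R$, $N=1$, $A_1=S_n=B=I$, $M_1=0$, $F=0$, $\gamma=1$ and $f\equiv1$, with constant weights, $r_n=1$, $\lambda_{1,n}=n^{-2}$ and $\epsilon_n=1/(n+1)$. Then $\Omega=\{0\}$, while
$$x_{n+1}-x_n=\epsilon_n(1-x_n)+O(n^{-2})x_n,$$
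which is incompatible with $x_n\to0$.
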